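# Minimax rates for two-layer neural operators and the occupation measure of the inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known generalization bounds for two-layer neural operators in the neural tangent kernel (NTK) regime have the order $n^{-2s/(2s+D)}$ of scalar regression. Here $s$ is the smoothness and $D$ the dimension of the lifted input. We determine the minimax risk up to constants, for every fixed collection of input functions and for every input law whose lifted values have a density bounded above and below. It is governed by a capacity of the occupation measures of the inputs. For homogeneous input laws the rate is $n^{-2s/(2s+D-d_*)}$, where $d_*$ is a Rényi dimension of order at most $1/2$, and it can be as fast as $1/n$. Random feature spectral methods, and finite-width neural operators trained by gradient descent, attain the minimax risk once the loss is reweighted. With the usual loss the rate is governed by a Rényi dimension of order at least $2$, and it can be polynomially slower.

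## 1 Introduction

Neural operators are trained on pairs of functions, and each pair usually costs a simulation or an experiment. It is therefore important to know how many pairs are needed. Nguyen and Mücke (2024, 2025, 2026) study this question for two-layer neural operators through random feature approximation (RFA) of operator-valued kernels. They extend the results of Rudi and Rosasco (2017) and Lanthaler and Nelsen (2023) to general spectral methods, and obtain the squared error $n^{-2r/(2r+b)}$ for source exponent $r$ and effective dimension exponent $b$.

This rate matches the lower bounds of Caponnetto and De Vito (2007) and Blanchard and Mücke (2018). Those bounds concern finite-dimensional outputs. They give optimality in the worst case over input laws, since constant input functions make the problem scalar. They leave open what can be learned from a given law of non-constant functions.

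Our starting point is the form of the architecture. A two-layer neural operator is a map $G(u)(x)=g(J(u)(x))$, where $J(u)(x)\in\mathbb R^D$ is a fixed lifting and $g$ is a scalar network. One training pair thus reveals a noisy copy of $g$ on the whole range of $J(u)$. The noise may be arbitrarily dependent along that range, so it is not clear in advance what the pair is worth.

Faster rates from whole paths are known in density estimation (Castellana and Leadbetter, 1986; Blanke and Bosq, 1997) and in mean function estimation (Cai and Yuan, 2011). Weighting dependent observations is also classical (Zhang and Wang, 2018), and Juditsky and Nemirovski (2018) design linear estimators against an unknown noise covariance by convex programming. Other minimax results for operator learning treat kernels of the form $k\cdot\mathrm{Id}$ (Meunier et al., 2024), Lipschitz operators (Liu, 2026) or holomorphic operators (Hoang et al., 2026). None of these results covers the class above.

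**Contribution.** We introduce an occupation capacity and prove that it determines the minimax risk (Theorem 3.5). No regularity of the input functions is needed. Spectral methods with RFA attain this risk with weights computed from the inputs alone (Theorem 3.6), and so do trained neural operators (Theorem 4.1). We also find the exact order of the error of the unweighted methods (Theorem 3.7). Whenever the occupation measures have no atoms, the rate $n^{-2r/(2r+b)}$ can be improved.

*Table 1. Squared errors, with $s=2\beta r$ and $b=D/(2\beta)$ for a kernel of Sobolev order $\beta$. The dimensions $0\le d_{\rm LS}\le d_*\le D$ are defined in Corollary 3.9.*

| Reference | Loss | Rate | Optimality |
|---|---|---|---|
| Nguyen and Mücke (2024, 2025, 2026) | usual | $n^{-2s/(2s+D)}$ | worst input law |
| This paper | usual | $n^{-2s/(2s+D-d_{\rm LS})}$ | sharp for the method |
| This paper | reweighted | $n^{-2s/(2s+D-d_*)}$ | minimax for the given law |

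Section 2 introduces the setting and the estimators, and Section 3 states the main results. Section 4 treats trained neural operators and Section 5 works out examples. The proofs are in the appendix.

**Notation.** Let $\mathcal Z=[0,1]^D$. We write $\|f\|_m$ for the norm of $L^2(m)$, $\|f\|_2$ for the Lebesgue norm on $\mathcal Z$, and $H^t$ for the Sobolev space on $\mathcal Z$. A *scale* is a number $h\in\{1,\frac12,\frac14,\dots\}$. The partition of $\mathcal Z$ into cubes of side $h$, called cells, is $\mathcal Q_h$, and $|Q|=h^D$. For an operator $A$ we put $A_\lambda=A+\lambda I$. The symbols $\lesssim$ and $\simeq$ hide constants independent of $n,M,h,\lambda$.

## 2 Setup

Let $(\mathcal X,\mu)$ be a probability space. Each input $u\in\mathcal U$ has a known lifting $J(u):\mathcal X\to\mathcal Z$, jointly measurable in $(u,x)$. For neural operators, $J(u)(x)=(A(u)(x),u(x),c(x))$, where $A$ is a fixed operator and $c$ a fixed bias function. We observe $u_i$ and
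$$y_i=g\circ J(u_i)+\varepsilon_i\in L^2(\mu),\qquad i=1,\dots,n.$$

The *occupation measure* of $u$ is the probability measure
$$\mu_u(B)=\mu\{x:J(u)(x)\in B\}$$
on $\mathcal Z$. We say that $u$ *visits* $Q$ if $\mu_u(Q)>0$.

The inputs are either fixed or drawn independently from a law $\rho$. Their empirical law is $\hat\rho$, and we put $\bar\mu=\mathbb E_\rho\mu_u$ and $\hat\mu=\frac1n\sum_i\mu_{u_i}$. The map $g\mapsto g\circ J$ is an isometry of $L^2(\bar\mu)$ into $L^2(\rho;L^2(\mu))$. Projecting an arbitrary operator estimate onto its range can only reduce the excess risk. It is therefore enough to study the estimation of $g$.

### 2.1 Motivation of the occupation capacity

Fix $q\in[1,\infty]$, with conjugate exponent $q'$. We shall bound the pointwise noise variance in $L^q(\mu)$.

**Definition 2.1.** Fix a scale $h$.

- A *profile* for $u$ is a function $v\ge0$ on the cells visited by $u$ with $\sum_Q\mu_u(Q)v(Q)^q\le1$. For $q=\infty$ the condition is $v\le1$.
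- *Shares* are numbers $\chi_u(Q)\ge0$, measurable in $u$, that vanish unless $u$ visits $Q$.
- For a law $P$ on $\mathcal U$, the *occupation capacity* $\mathcal C_P$ is given by
$$V_P(\chi)=\mathbb E_P\max_{v}\sum_Q|Q|\,\chi_u(Q)^2v(Q),\qquad \mathcal C_P(h)=\inf\{V_P(\chi):\ \mathbb E_P\chi_u(Q)=1\text{ for all }Q\}.$$
The maximum runs over the profiles for $u$, and $\inf\emptyset=\infty$.

To interpret this, average each output over the points $x$ with $J(u_i)(x)\in Q$. Combine these averages with the coefficients $\chi_{u_i}(Q)/n$. At unit noise level, the resulting histogram has worst-case integrated variance $V_{\hat\rho}(\chi)/n$.

Computing $\mathcal C_{\hat\rho}(h)$ is a finite convex program, and we call its solutions *optimal shares*. For $q=\infty$ all inputs visiting a cell receive the same share, and
$$\mathcal C_P(h)=\sum_{Q\in\mathcal Q_h}\frac{|Q|}{P(u\text{ visits }Q)}.$$

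### 2.2 Weighted operators and spectral regularization

Let $k(z,z')=\int\langle\varphi(z,\omega),\varphi(z',\omega)\rangle\,d\pi(\omega)$, with $\varphi(z,\omega)\in\mathbb R^p$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Composing the $p$ coordinates of $\varphi$ with $J(u)$ gives an operator-valued kernel of the type studied by Nguyen and Mücke (2025).

Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data. Put $\Phi(z)=M^{-1/2}(\varphi(z,\omega_j))_{j\le M}$ and $f_\theta=\langle\theta,\Phi\rangle$. The case $M=\infty$ means $\Phi(z)=k(z,\cdot)\in\mathcal H$.

Shares define the weights $w_i(x)=|Q|\chi_{u_i}(Q)/\mu_{u_i}(Q)$ for $J(u_i)(x)\in Q$. Let $\hat m$ be the average over $i$ of the images of $w_i\,d\mu$ under $J(u_i)$. Thus $\hat m(Q)=|Q|\cdot\frac1n\sum_i\chi_{u_i}(Q)$. Our estimator is
$$\hat f=f_{\hat\theta},\qquad \hat\theta=\phi_\lambda(\widehat\Sigma)\widehat{\mathcal S}^*\mathbf y,\tag{2.1}$$
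where
$$\widehat\Sigma=\int\Phi\otimes\Phi\,d\hat m,\qquad \widehat{\mathcal S}^*\mathbf y=\frac1n\sum_i\int w_iy_i\,\Phi(J(u_i))\,d\mu .$$

The regularization function has qualification $\nu\ge1$. With $r_\lambda(t)=1-t\phi_\lambda(t)$, this means
$$(t+\lambda)|\phi_\lambda(t)|\le C,\qquad (t+\lambda)^a|r_\lambda(t)|\le C\lambda^a\qquad(0\le t\le1,\ 0\le a\le\nu).\tag{2.2}$$
Tikhonov regularization has $\nu=1$. Gradient descent with $1/\lambda$ steps satisfies (2.2) for every $\nu$. Throughout, $\lambda$ and $h$ are linked by $(h/2)^{2\beta}<\lambda\le h^{2\beta}$, with $\beta$ from Assumption 3.3.

We use two choices of shares.

- The *reweighted* estimator uses optimal shares.
- The *unweighted* estimator uses $\chi^0_u(Q)=\mu_u(Q)/|Q|$. Then $w_i\equiv1$ and $\hat m=\hat\mu$, and (2.1) is the estimator of Nguyen and Mücke (2025).

In both cases $\hat m$ is a probability measure, and we write $\hat V=V_{\hat\rho}(\chi)$.

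For a fixed constant $C_0$, a measure $m$ is *flat* at scale $h$ if $m(Q)\le C_0|Q|$ for all $Q\in\mathcal Q_h$. It is *balanced* if also $m(Q)\ge|Q|/C_0$. Optimal shares make $\hat m$ balanced with $C_0=1$.

## 3 Main Results

### 3.1 Assumptions and main results

**Assumption 3.1 (Noise).** Given the inputs, the $\varepsilon_i$ are independent and centred, and the law of $\varepsilon_i$ depends only on $u_i$. Moreover,
$$\big\|\mathbb E[\varepsilon_i^2\mid u_i]\big\|_{L^q(\mu)}\le\sigma^2.$$

Dependence within one output function is unrestricted. The moment condition of Nguyen and Mücke (2025) implies the case $q=1$. The bounded outputs of Nguyen and Mücke (2024) give $q=\infty$.

**Assumption 3.2 (Random design).** The inputs are i.i.d., and $\bar\mu$ has a Lebesgue density on $\mathcal Z$ that is bounded above and away from zero.

This assumption restricts only the average occupation measure. The individual measures $\mu_u$ may be singular.

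**Assumption 3.3 (Kernel).** We have $\|\varphi(z,\omega)\|\le1$, and $\mathcal H=H^\beta$ with equivalent norms for some $\beta>D/2$.

Matérn kernels with Fourier features are examples, as is the NTK of Section 4. Let $\mathcal L$ be the integral operator of $k$ on $L^2(\bar\mu)$. The isometry $g\mapsto g\circ J$ identifies it with the nonzero part of the integral operator of the operator-valued kernel. Under Assumption 3.2 its eigenpairs $(\gamma_j,e_j)$ satisfy $\gamma_j\simeq j^{-2\beta/D}$ (Edmunds and Triebel, 1996). The effective dimension therefore has exponent $b=D/(2\beta)$.

**Assumption 3.4 (Smoothness).** For some $s>D/2$, the function $g$ belongs to one of the classes
$$\mathcal B(s,R)=\{g:\|g\|_{H^s}\le R\},\qquad \mathcal G(r,R)=\{\mathcal L^r\zeta:\|\zeta\|_{\bar\mu}\le R\}\quad\text{with }s=2\beta r.$$
We also assume $0<\sigma^2\le nR^2$.

For $r\le1/2$ the two classes agree up to a constant factor in $R$, by interpolation (Steinwart and Scovel, 2012).

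Define the *critical scale* $h_*(P)$ as the smallest scale satisfying
$$\sigma^2\,\mathcal C_P(h)\le nR^2h^{2s}.\tag{3.1}$$
It exists because $\mathcal C_P(h)\ge\mathcal C_P(1)=1$ (Proposition A.1). Put $\hat h=h_*(\hat\rho)$ and $h_n=h_*(\rho)$.

**Theorem 3.5 (Minimax risk).** *Consider all $g\in\mathcal B(s,R)$ and all noise laws satisfying Assumption 3.1.*

*(a) For arbitrary fixed inputs $u_1,\dots,u_n$,*
$$\inf_{\hat g}\ \sup\ \mathbb E\|\hat g-g\|_2^2\ \simeq\ R^2\hat h^{2s},$$
*with constants depending only on $s$ and $D$.*

*(b) Under Assumption 3.2, every estimator satisfies*
$$\sup\ \mathbb P\big(\|\hat g-g\|_2^2\ge cR^2h_n^{2s}\big)\ge\tfrac18 .$$
*Conversely, for $\delta\in(0,1)$, with probability at least $1-\delta-8(R/\sigma)^2h_n^{2s-D}$,*
$$\mathcal C_{\hat\rho}(h_n)\le 8\,\mathcal C_\rho(h_n)/\delta\qquad\text{and}\qquad \hat h^{2s}\le Ch_n^{2s}/\delta .$$
*For fixed $R$ and $\sigma$ we have $h_n\to0$. Hence $R^2h_n^{2s}$ is the minimax rate in probability.*

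*Both lower bounds hold with noise satisfying $\|\varepsilon_i^2\|_{L^q(\mu)}\le\sigma^2$ surely.*

**Theorem 3.6 (Spectral methods with RFA).** *Let Assumptions 3.1 and 3.3 hold, and let $D/2<s\le\beta$. Fix the inputs and suppose that $\hat m$ is balanced at scale $h$. If*
$$M\ge C\lambda^{-1}\log\frac{2n}{\lambda\delta},$$
*then with probability at least $1-\delta$ over the features, for all $g\in\mathcal B(s,R)$,*
$$\mathbb E_\varepsilon\|\hat f-g\|_2^2\le C\Big(R^2h^{2s}+\frac{\sigma^2\hat V}{n}\Big).\tag{3.2}$$
*For $M=\infty$ the bound holds surely. In particular, the reweighted estimator at scale $\hat h$ has error at most $2CR^2\hat h^{2s}$.*

The reweighted estimator does not use $\rho$. For the unweighted estimator, (3.2) cannot be improved.

**Theorem 3.7 (The usual loss).** *Let Assumptions 3.1–3.4 hold, and let $\hat f$ be unweighted with $M=\infty$. Suppose $n\ge2$ and $nh^D\ge C\log n$. There are $g\in\mathcal G(r,R)$ and a noise law, with $\|\varepsilon_i^2\|_{L^q(\mu)}\le\sigma^2$ surely, such that with probability at least $1-1/n$ over the inputs,*
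$$\mathbb E_\varepsilon\|\hat f-g\|_2^2\ge c\Big(R^2h^{2s}+\frac{\sigma^2\hat V}{n}\Big).$$

To turn these results into rates, define the Rényi counts
$$N_a(u,h)=\Big(\sum_{Q\text{ visited}}\mu_u(Q)^a\Big)^{1/(1-a)},\qquad N_\infty(u,h)=\frac1{\max_Q\mu_u(Q)} .$$
They are nonincreasing in $a$, and $N_0$ is the number of visited cells. Put
$$\alpha=\frac1{1+q},\qquad \iota_u(Q)=\big(N_\alpha(u,h)\,\mu_u(Q)\big)^\alpha\,\mathbf 1\{u\text{ visits }Q\}.$$
We call $\rho$ *homogeneous* if $\max_Q\mathbb E\iota_u(Q)\lesssim\min_Q\mathbb E\iota_u(Q)$ at all scales. All examples in Section 5 have this property.

**Proposition 3.8.** *For every law $\rho$,*
$$\mathcal C_\rho(h)\ \ge\ \frac{h^{-D}}{\mathbb E N_{1/(1+q)}(u,h)},\qquad V_\rho(\chi^0)=h^{-D}\,\mathbb E\frac1{N_{1+q'}(u,h)} .$$
*If $\rho$ is homogeneous, the first inequality is sharp up to a constant.*

For $r>1$ we replace the reweighted estimator by the Tikhonov variant
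$$\hat\theta=(\widehat\Sigma+\Pi)^{-1}\widehat{\mathcal S}^*\mathbf y,\qquad \Pi=\lambda^{2r}(\widehat\Sigma^0+\lambda)^{1-2r},\qquad \widehat\Sigma^0=\int\Phi\otimes\Phi\,d\hat\mu.\tag{3.3}$$

**Corollary 3.9 (Rates under source conditions).** *Let Assumptions 3.1–3.4 hold for $\mathcal G(r,R)$, with any $r>b/2$ and $\nu\ge r\vee1$. Let $\rho$ be homogeneous, with*
$$\mathbb EN_{1/(1+q)}(u,h)\simeq h^{-d_*},\qquad \mathbb E\big[1/N_{1+q'}(u,h)\big]\simeq h^{d_{\rm LS}}.$$
*Let $M\ge C\lambda^{-(2r\vee1)}\log n$ and $n\ge n_0$. Constants may depend on $R$, $\sigma$ and $\delta$.*

*(a) The minimax rate for the squared error is*
$$n^{-\frac{2s}{2s+D-d_*}}=n^{-\frac{2r}{2r+b(1-d_*/D)}}.$$
*The reweighted estimator at scale $h_n$ attains it with probability at least $1-\delta$. This part does not use $d_{\rm LS}$.*

*(b) The unweighted estimator with $h\simeq n^{-1/(2s+D-d_{\rm LS})}$ attains $n^{-2s/(2s+D-d_{\rm LS})}$ with probability at least $1-\delta$. For $M=\infty$, no deterministic $\lambda$ with $nh^D\ge C\log n$ gives a worst-case expected error of smaller order.*

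**Discussion.**

- The shares $\mu_u(Q)/\bar\mu(Q)$ give $\mathcal C_\rho(h)\lesssim h^{-D}\,\mathbb E\max_Q\mu_u(Q)$. If the $\mu_u$ have no atoms, this is $o(h^{-D})$. The minimax rate in Theorem 3.5 is then $o(n^{-2s/(2s+D)})$, with or without homogeneity.
- The spectrum of $\mathcal L$ depends on the inputs only through $\bar\mu$. Section 5 gives laws with the same $\bar\mu$ and different minimax exponents. The source condition and the effective dimension therefore cannot determine the rate.
- The optimal variance involves the arithmetic mean of a Rényi count of order at most $1/2$. The usual loss involves the harmonic mean of a count of order at least $2$. The usual loss gives most weight to the cells where an input spends most time, although under dependent noise those cells need not be more informative.

## 4 Application to Neural Operators

### 4.1 Two-layer neural operator

Write $\tilde z=(z,1)$ and consider
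$$G_\Theta(u)=F_\Theta\circ J(u),\qquad F_\Theta(z)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\,\varsigma(\langle\omega_j,\tilde z\rangle),\qquad\Theta=(a_j,\omega_j)_{j\le M}.$$
This is the class of Nguyen and Mücke (2025, Section 4), with a constant coordinate added to the bias function. We use their symmetric initialization. The neurons form $M/2$ pairs. The two neurons of a pair share a vector $\omega$, uniform on the unit sphere, and have outer weights $\pm a_0$ with $a_0>0$. Thus $F_{\Theta_0}=0$.

All parameters are trained by gradient descent with step size one on
$$\widehat{\mathcal E}(\Theta)=\frac1{2n}\sum_i\int w_i\,(G_\Theta(u_i)-y_i)^2\,d\mu .$$

### 4.2 Neural tangent kernel

The NTK has the features $\varphi(z,\omega)=\big(\varsigma(\langle\omega,\tilde z\rangle),\,a_0\varsigma'(\langle\omega,\tilde z\rangle)\tilde z\big)$. Fix an integer $l\ge3$. Let $\varsigma\in C^2$ have bounded first and second derivatives, with $\varsigma(t)=c\,t_+^l$ for $|t|\le\sqrt{D+1}$. Choose $c>0$ so that $\|\varphi\|\le1$.

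By Liu, Mao and Xu (2025, Theorem 2.5), the kernel $\int\langle\omega,\tilde z\rangle_+^j\langle\omega,\tilde z'\rangle_+^j\,d\omega$ has RKHS $H^{(D+2j+1)/2}$, with equivalent norms. Put
$$\beta=(D+2l-1)/2.$$
The RKHS of the NTK then consists of the sums $f_0+\sum_{j=1}^{D+1}\tilde z_jf_j$, with $f_0\in H^{\beta+1}$ and $f_j\in H^\beta$. Since $\tilde z_{D+1}=1$, this space is $H^\beta$, and Assumption 3.3 holds. Any $s>D/2$ satisfies $s\le\beta$ for a suitable $l$.

### 4.3 Generalization bound

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $g\in\mathcal B(s,R)$ with $D/2<s\le\beta$. Train for $T=\hat h^{-2\beta}$ steps with optimal shares at scale $\hat h$. If $n\ge n_0$ and $M\ge CT^8n^4$, then with probability at least $1-\delta$,*
$$\|G_{\Theta_T}-g\circ J\|^2_{L^2(\rho;L^2(\mu))}\le C\,h_n^{2s}.$$
*Here $C$ and $n_0$ may depend on $R,\sigma,\delta$. With $T=h^{-2\beta}$ and the same width condition, the trained operator also attains the rate of Corollary 3.9(a) for $r\le1$. With $w_i\equiv1$ it attains the rate of Corollary 3.9(b) for all $r>b/2$.*

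**Discussion.** Since $T\le(nR^2/\sigma^2)^{\beta/s}$, polynomial width and training time suffice to reach the minimax rate of each input law. We have not optimized the width. It is much larger than the number of random features in Theorem 3.6.

## 5 Illustration

Let $\mathcal X=[0,1]^d$ with Lebesgue measure.

**Example 1 (Positional encoding).** Suppose that Assumption 3.2 holds, the maps $J(u)$ are uniformly Lipschitz, and $x$ is among the coordinates of $J(u)(x)$. Then $\mu_u(Q)\le h^d$ and $N_0\lesssim h^{-d}$, so $N_a\simeq h^{-d}$ for all $a$. If $u$ visits $Q$, the Lipschitz bound gives $\mu_u(3Q)\gtrsim h^d$ for the tripled cube $3Q$. Hence
$$h^{-d}\mu_u(Q)\lesssim\iota_u(Q)\lesssim h^{-d}\mu_u(3Q),$$
and $\rho$ is homogeneous. For every $q$ the minimax rate is $n^{-2s/(2s+D-d)}$. Ordinary gradient descent attains it, but must be run for longer than $n^{1/(2r+b)}$ steps.

In the remaining examples
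$$J(u)=u=\Lambda(Z+U),$$
where $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$ acts coordinatewise, $U:\mathcal X\to\mathbb R^D$, and $Z$ is uniform on $[0,2]^D$ and independent of $U$. Then $\bar\mu$ is Lebesgue measure. The law of $Z+U$ on the torus $(\mathbb R/2\mathbb Z)^D$ is translation invariant. The map $\Lambda$ merges $2^D$ cells into one, which changes $N_a$ and $\mathbb E\iota_u(Q)$ by bounded factors. So $\rho$ is homogeneous.

**Example 2 (Critical points).** Let $d=D=1$ and $U(x)=\sin2\pi x$. On the torus, the $j$-th cell from the critical value has mass of order $\sqrt{h/j}$. Therefore
$$N_0\simeq N_{1/2}\simeq h^{-1},\qquad N_2\simeq\frac1{h\log(2/h)},\qquad N_\infty\simeq h^{-1/2}.$$
The minimax rate is $1/n$. In the range of Theorem 3.7, the best rate with the usual loss is $n^{-2s/(2s+1/2)}$ for $q=1$, and $(\log n)/n$ for $q=\infty$.

**Example 3 (Plateaus).** Let $d=D$ and $U(x)=(\min\{2x_j,1\})_{j\le D}$. The occupation measure has an atom and a uniform part, each of mass $2^{-D}$. Hence $d_*=D$ and $d_{\rm LS}=0$ for every $q$. The usual loss gives exactly the scalar rate, while reweighting gives $1/n$.

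**Example 4 (Rough inputs).** Let $U$ have independent fractional Brownian coordinates with Hurst index $H$. Cover $\mathcal X$ by cubes of side $h^{1/H}$. Self-similarity and stationarity of the increments give $\mathbb EN_0\lesssim h^{-d/H}$. The quantity $1/N_2$ is the probability that two independent points of $\mathcal X$ are mapped into the same cell, so
$$\mathbb E[1/N_2]\lesssim\iint\min\{1,h|x-x'|^{-H}\}^D\,dx\,dx'.$$
Also $1/\mathbb E[1/N_2]\le\mathbb EN_\alpha\le\mathbb EN_0\le h^{-D}$. For $HD\ne d$ these bounds give $d_*=\min\{D,d/H\}$. Rougher inputs thus make learning easier, and the rate is $1/n$ when $H<d/D$.

Planar Brownian motion ($d=1$, $D=2$, $H=1/2$) is a boundary case. The double integral has order $h^2\log(2/h)$. The $h$-neighbourhood of the path has expected area of order $1/\log(2/h)$ (Spitzer, 1964). Thus $\mathcal C_\rho(h)\simeq\log(2/h)$, and the minimax rate over $\mathcal B(s,R)$ is $(\log n)/n$.

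## 6 Conclusion

- **Sample complexity.** The occupation capacity determines the minimax risk for two-layer neural operators. For homogeneous inputs, the dimension $D$ in the scalar rate is replaced by the codimension $D-d_*$.
- **Algorithms.** Spectral methods with RFA, and gradient descent on the neural operator, attain this risk after a reweighting that needs no outputs.
- **The usual loss.** It is optimal for Lipschitz inputs with positional encoding. It can lose a polynomial factor for inputs with critical points or plateaus.

Three questions remain open: the range $s\le D/2$, adaptation to $s$, $q$ and $R/\sigma$, and the behaviour of the unweighted estimator at scales with $nh^D\ll\log n$.

## A Appendix

Appendix I proves the main results. It uses the technical inequalities of Appendix II and the concentration bounds of Appendix III. We write
$$|\theta|_\lambda^2=\langle\theta,\widehat\Sigma_\lambda\theta\rangle=\|f_\theta\|_{\hat m}^2+\lambda\|\theta\|^2,$$
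so that $\|\widehat\Sigma_\lambda^{-1/2}\xi\|=\sup_\theta\langle\xi,\theta\rangle/|\theta|_\lambda$.

### A.1 Appendix I

We first identify the least favourable noise. For a measurable choice of profiles $v=(v_u)$, put
$$I_Q(v)=\mathbb E_P\big[\mathbf 1\{u\text{ visits }Q\}/v_u(Q)\big]\in[0,\infty].$$

**Proposition A.1.** *We have $1=\mathcal C_P(1)\le\mathcal C_P(h)\le\mathcal C_P(h/2)$. For every $v$,*
$$\mathcal C_P(h)\ge\sum_Q|Q|/I_Q(v).$$
*If every cell is visited with positive probability, then $\mathcal C_P(h)<\infty$ and equality holds for some $v$.*

*Proof.* At scale one, $V_P(\chi)=\mathbb E\chi_u^2$, so $\mathcal C_P(1)=1$. Given feasible shares at scale $h/2$, average them over the children of each cell of $\mathcal Q_h$. The result is feasible at scale $h$. Every profile at scale $h$ is also a profile at scale $h/2$, so Jensen's inequality shows that $V_P$ does not increase.

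For feasible $\chi$, Cauchy–Schwarz gives $\mathbb E[\chi_u(Q)^2v_u(Q)]\ge1/I_Q(v)$. This proves the inequality.

Suppose now that all cells are visited. The feasible shares with finite $V_P$ form a convex set, which contains $\mu_u(Q)/\mathbb E_P\mu_u(Q)$. Write $v_u(Q)=p_u(Q)\mu_u(Q)^{-1/q}$ on visited cells. The measurable families $p\ge0$ with $\|p_u\|_{\ell^q}\le1$ form a convex, weak-* compact subset of $L^\infty(P;\mathbb R^{\mathcal Q_h})$.

The function $\Psi(\chi,p)=\mathbb E\sum_Q|Q|\chi_u(Q)^2v_u(Q)$ is convex in $\chi$ and linear in $p$. It is weak-* continuous in $p$, because $V_P(\chi)<\infty$ makes its coefficients integrable. The equality case of Hölder's inequality gives $\max_p\Psi=V_P(\chi)$. By the minimax theorem (Fan, 1953), there is $p$ with $\inf_\chi\Psi(\chi,p)=\mathcal C_P(h)$.

For this $p$ and $K>0$, take
$$\chi_u(Q)=\min\{1/v_u(Q),\,K\mu_u(Q)\}/I_Q^K,$$
where $I_Q^K$ is the expectation of the numerator. These shares are feasible and have finite $V_P$. They satisfy $\Psi(\chi,p)\le\sum_Q|Q|/I^K_Q$. As $K\to\infty$, $I_Q^K$ increases to $I_Q(v)$. ∎

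**Proof of Theorem 3.6.** Define
$$m_i=\sum_{Q\text{ visited by }u_i}\frac{|Q|}{\mu_{u_i}(Q)}\,\mu_{u_i}|_Q .$$
The measures $\hat m+dz$ and $\hat m+m_i$, $i\le n$, are flat. Apply Proposition A.5 to each of them with confidence parameter $\delta/(n+1)$. On the resulting event,
$$\|f_\theta\|_2+\max_i\|f_\theta\|_{m_i}\lesssim|\theta|_\lambda\qquad\text{for all }\theta.\tag{A.1}$$

Put $\Xi=\frac1n\sum_i\Xi_i$, with $\Xi_i=\int w_i\varepsilon_i\Phi(J(u_i))\,d\mu$. For any $\theta^*$,
$$\hat\theta-\theta^*=-r_\lambda(\widehat\Sigma)\theta^*+\phi_\lambda(\widehat\Sigma)\Big(\int(g-f_{\theta^*})\Phi\,d\hat m+\Xi\Big).$$
By (2.2), $|\phi_\lambda(\widehat\Sigma)\xi|_\lambda\lesssim\|\widehat\Sigma_\lambda^{-1/2}\xi\|$. Together with (A.1) this gives
$$\|\hat f-g\|_2\lesssim\|g-f_{\theta^*}\|_{\hat m+dz}+|r_\lambda(\widehat\Sigma)\theta^*|_\lambda+\|\widehat\Sigma_\lambda^{-1/2}\Xi\|.\tag{A.2}$$

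*Variance.* Let $\bar v_i(Q)$ be the $\mu$-average of $\varepsilon_i^2$ over $\{J(u_i)\in Q\}$. Apply Cauchy–Schwarz within each cell and then over the cells:
$$\langle\Xi_i,\theta\rangle^2\le\|f_\theta\|_{m_i}^2\sum_Q|Q|\chi_{u_i}(Q)^2\,\bar v_i(Q).$$
By Jensen's inequality and Assumption 3.1, $\sigma^{-2}\mathbb E_\varepsilon\bar v_i$ is a profile for $u_i$. The $\Xi_i$ are independent and centred, so (A.1) yields
$$\mathbb E_\varepsilon\|\widehat\Sigma_\lambda^{-1/2}\Xi\|^2\lesssim\sigma^2\hat V/n.\tag{A.3}$$

*Bias.* Extend $g$ to $H^s(\mathbb R^D)$, and let $g_1$ keep its frequencies of modulus at most $1/h$. Then
$$\|g_1\|_{\mathcal H}\lesssim Rh^{s-\beta},\qquad\|g-g_1\|_2\lesssim Rh^s,\qquad\|g-g_1\|_{H^s}\lesssim R.$$
Proposition A.2 with $t=s$ gives $\|g-g_1\|_{\hat m+dz}\lesssim Rh^s$. Proposition A.5(ii) provides $\theta^*$ with $\|\theta^*\|\lesssim Rh^{s-\beta}$ and $\|g_1-f_{\theta^*}\|_{\hat m+dz}\lesssim Rh^s$. Finally, $|r_\lambda(\widehat\Sigma)\theta^*|_\lambda\lesssim\sqrt\lambda\,\|\theta^*\|\lesssim Rh^s$. Inserting these bounds in (A.2) proves (3.2). ∎

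**Proof of Theorem 3.5.** The upper bound in (a) is Theorem 3.6 with $M=\infty$, Tikhonov regularization and a Matérn kernel of order $\beta=s$.

*Lower bounds.* Let $P=\hat\rho$ in (a) and $P=\rho$ in (b), and put $h=h_*(P)/2$. Then $\sigma^2\mathcal C_P(h)>nR^2h^{2s}$.

Fix a nonzero smooth function $0\le\psi\le1$ with compact support in the open unit cube, and let $\psi_Q$ be its rescaled copy in $Q$. Disjointness of the supports gives
$$\Big\|\sum_Qt_Q\psi_Q\Big\|_{H^s}^2\lesssim h^{-2s}\sum_Q|Q|t_Q^2\tag{A.4}$$
for integer $s$. Interpolation gives it for all $s$.

If some cell $Q$ is almost surely not visited, the two functions $\pm cRh^{s-D/2}\psi_Q\in\mathcal B(s,R)$ produce the same data. Proposition A.3 then gives the claim.

Otherwise take the extremal $v$ of Proposition A.1, and put $t_Q^2=\eta\sigma^2/(nI_Q(v))$. For a small constant $c_1$, we can choose $\eta\le1/40$ so that
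$$\sum_Q|Q|t_Q^2=c_1R^2h^{2s}.$$
By (A.4), $g_\tau=\sum_Q\tau_Qt_Q\psi_Q$ lies in $\mathcal B(s,R)$ for all signs $\tau$. Let
$$\varepsilon_i=\sigma\sum_{Q\text{ visited by }u_i}\xi_{iQ}\sqrt{v_{u_i}(Q)}\;\psi_Q\circ J(u_i),$$
where the $\xi_{iQ}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\|\varepsilon_i^2\|_{L^q(\mu)}\le\sigma^2$ surely.

The data are a function of the inputs and of the numbers $\tau_Qt_Q+\sigma\sqrt{v_{u_i}(Q)}\,\xi_{iQ}$ for visited cells. The derivative of the square root of the density has squared $L^2$ norm $\pi^2/4$. A shift by $t$ therefore has squared Hellinger distance at most $\pi^2t^2/4$.

Squared Hellinger distance is subadditive over products. Apply this conditionally on the inputs and then average. Changing one sign $\tau_Q$ with $t_Q>0$ gives squared Hellinger distance at most
$$\pi^2t_Q^2\,nI_Q(v)/\sigma^2=\pi^2\eta\le1/4 .$$
The total variation distance is thus at most $1/2$. Proposition A.3 proves both lower bounds.

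*Comparison of the scales.* Take feasible shares for $\rho$ at scale $h_n$ with $V_\rho(\chi)\le2\mathcal C_\rho(h_n)$. Let $\bar\chi(Q)=\frac1n\sum_i\chi_{u_i}(Q)$. Since $v\equiv1$ is a profile, Chebyshev's inequality and (3.1) give
$$\sum_Q\mathbb P\big(\bar\chi(Q)<\tfrac12\big)\le\frac4n\sum_Q\mathbb E\chi_u(Q)^2\le\frac{8\,\mathcal C_\rho(h_n)}{nh_n^D}\le8(R/\sigma)^2h_n^{2s-D}.$$
By Markov's inequality, $V_{\hat\rho}(\chi)\le2\mathcal C_\rho(h_n)/\delta$ with probability at least $1-\delta$. The shares $\chi/\bar\chi$ are feasible for $\hat\rho$, so outside these exceptional events $\mathcal C_{\hat\rho}(h_n)\le8\mathcal C_\rho(h_n)/\delta$.

Let $K$ be the least power of two with $K^{2s}\ge8/\delta$. By monotonicity of the capacity, the scale $\min\{1,Kh_n\}$ satisfies (3.1) for $\hat\rho$. Hence $\hat h\le Kh_n$. Finally, the shares $\mu_u(Q)/\bar\mu(Q)$ give $\mathcal C_\rho(h)\lesssim h^{-D}$, so $h_n\to0$. ∎

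**Proof of Theorem 3.7.** Let $h'=\epsilon h$ and $\lambda'=(h')^{2\beta}$, where $\epsilon\le1/2$ is a small dyadic constant. By Proposition A.6, with probability at least $1-1/n$ the measure $\hat\mu$ is balanced at scale $h'$, and hence at all coarser scales. On this event Proposition A.2 gives, for $f\in\mathcal H$ and $\lambda'\le\eta\le1$,
$$|f|_\eta^2\simeq\|f\|_2^2+\eta\|f\|_{\mathcal H}^2,\qquad\|f\|_\infty^2\lesssim\eta^{-b}|f|_\eta^2.\tag{A.5}$$
The constants here do not depend on $\epsilon$.

*Bias.* Let $j=(h')^{-D}$, so that $\gamma_j\simeq\lambda'$. Since $\|e_j\|_{\mathcal H}^2=1/\gamma_j$, (A.5) gives $\|e_j\|_{\hat\mu}\lesssim1$. The noise-free estimate of $e_j$ is $f=\phi_\lambda(\widehat\Sigma)\widehat\Sigma e_j$, and (2.2) gives $\|f\|_{\mathcal H}\lesssim\lambda^{-1/2}$. Therefore
$$\langle f,e_j\rangle_{\bar\mu}\le\gamma_j^{1/2}\|f\|_{\mathcal H}\lesssim\epsilon^\beta .$$
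This is at most $1/2$ for small $\epsilon$. The squared bias at $g=R\gamma_j^re_j$ is then $\gtrsim R^2h^{2s}$.

If $\lambda$ is bounded below, this already proves the theorem, because $\hat V\le h^{-D}$ and $\sigma^2\le nR^2$. We may thus assume that $\lambda$ is below a small constant.

*Response to noise in one cell.* Let $\xi=\int k(z,\cdot)\,d\tau(z)$, where $\tau$ is a probability measure on a cell of $\mathcal Q_{h'}$. For $\lambda'\le\eta\le1$,
$$W(\eta):=\langle\xi,\widehat\Sigma_\eta^{-1}\xi\rangle=\sup_f\frac{(\int f\,d\tau)^2}{|f|_\eta^2}\simeq\eta^{-b}.$$
The upper bound follows from (A.5). For the lower bound, use a smooth bump of width of order $\eta^{1/(2\beta)}$ that equals one on the cell.

By (2.2) there is $a\ge1$ such that $|r_\lambda(t)|\le1/2$ for $t\ge a\lambda$. Considering $t\le a\lambda$ and $t>a\lambda$ separately, we find for $K\ge2$ that
$$\frac1{t+Ka\lambda}\le\frac{2}{K(t+a\lambda)}+4t\,\phi_\lambda(t)^2 .$$
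Hence $f=\phi_\lambda(\widehat\Sigma)\xi$ satisfies $4\|f\|_{\hat\mu}^2\ge W(Ka\lambda)-\frac2KW(a\lambda)$. Since $b<1$, a large constant $K$ gives $\|f\|_{\hat\mu}^2\gtrsim\lambda^{-b}$, provided $Ka\lambda\le1$.

We also have $\|f\|_{\mathcal H}^2\lesssim W(\lambda)/\lambda\lesssim\lambda^{-1-b}$. Using (A.5) with $\eta=\lambda'$, and taking $\epsilon$ small, we obtain
$$\|\phi_\lambda(\widehat\Sigma)\xi\|_2^2\ge c\lambda^{-b}-C\lambda'\lambda^{-1-b}\gtrsim h^{-D}.\tag{A.6}$$

*Variance.* Let $v_u$ be a profile at scale $h'$ that maximizes $\sum_Q\mu_u(Q)^2v(Q)$. By Hölder's inequality the maximum equals $1/N_{1+q'}(u,h')$. On the set $\{J(u_i)\in Q\}$ let $\varepsilon_i=\pm\sigma\sqrt{v_{u_i}(Q)}$, with independent fair signs for all $i$ and $Q$. By (A.6), the variance of $\hat f$ is at least
$$\frac{c\sigma^2}{n^2h^D}\sum_i\frac1{N_{1+q'}(u_i,h')}.$$
Jensen's inequality gives $N_{1+q'}(u,h')\le\epsilon^{-D}N_{1+q'}(u,h)$. By Proposition 3.8, applied to $\hat\rho$, the variance is therefore $\gtrsim\sigma^2\hat V/n$. ∎

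**Proof of Proposition 3.8.** The formula for $V_\rho(\chi^0)$ is the equality case of Hölder's inequality.

Write $N=N_\alpha(u,h)$. Then $\sum_Q\iota_u(Q)=N$. For $q<\infty$ we also have $\iota_u(Q)^{1+q}=N\mu_u(Q)$. It follows that $1/\iota_u$ is a profile. Proposition A.1 and Jensen's inequality give
$$\mathcal C_\rho(h)\ge\sum_Q\frac{|Q|}{\mathbb E\iota_u(Q)}\ge\frac{h^{-D}}{\mathbb EN}.$$

For any profile $v$, Hölder's inequality gives
$$\sum_Q\iota_u^2v\le\Big(\sum_Q\iota_u\Big)^{1/q'}\Big(\sum_Q\iota_u^{1+q}v^q\Big)^{1/q}\le N.$$
For $q=\infty$, both this bound and the profile property are immediate. The shares $\iota_u(Q)/\mathbb E\iota_u(Q)$ thus yield
$$\mathcal C_\rho(h)\le h^D\,\mathbb EN\big/\min_Q(\mathbb E\iota_u(Q))^2 .$$
Under homogeneity, $\mathbb E\iota_u(Q)\simeq h^D\,\mathbb EN$ for all $Q$, which proves the claim. ∎

**Proof of Corollary 3.9.** Proposition 3.8 gives $\mathcal C_\rho(h)\simeq h^{-(D-d_*)}$ and $V_\rho(\chi^0)\simeq h^{-(D-d_{\rm LS})}$. Hence $h_n\simeq n^{-1/(2s+D-d_*)}$.

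*Upper bounds.* At the scales used in (a) and (b) we have $nh^{2s}\gtrsim1$. Since $2s>D$, Proposition A.6 shows that $\hat\mu$ is balanced with probability at least $1-1/n$ for large $n$. Theorem 3.5(b) in case (a), and Markov's inequality in case (b), give $\hat V/n\lesssim h^{2s}$ with the required probability. For $r\le1/2$, Theorem 3.6 completes the argument.

For $r>1/2$, it remains to bound the first two terms of (A.2) by a multiple of $\lambda^r\simeq h^s$. Write $g=\mathcal L^r\zeta_0$, and define
$$\zeta=\begin{cases}\mathcal L_\lambda^{-1}g,&r\le1,\\ \mathcal L^{r-1}\zeta_0,&r>1,\end{cases}\qquad g_1=\mathcal L\zeta,\qquad\theta^*=\int\zeta\,\Phi\,d\bar\mu .$$
For $r>1$ we have $g_1=g$. For $r\le1$, spectral calculus gives $\|g-g_1\|_{\bar\mu}\le R\lambda^r$ and $\|g-g_1\|_{\mathcal H}\le R\lambda^{r-1/2}$. So $\|g-g_1\|_{\hat m+dz}\lesssim\lambda^r$ by Proposition A.2.

At each point $z$, the value $f_{\theta^*}(z)$ is a Monte Carlo average with mean $g_1(z)$. Its variance is at most $\langle\zeta,\mathcal L\zeta\rangle/M\le R^2/M$. Since $M\ge\lambda^{-2r}$, Markov's inequality bounds the first term of (A.2).

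If $r\le1$, then (A.1) gives $\|\widehat\Sigma_\lambda^{-1/2}\theta^*\|\lesssim\|\zeta\|_{\bar\mu}\le R\lambda^{r-1}$. By (2.2), the second term of (A.2) is $\lesssim\lambda^r$.

If $r>1$, let $\mathcal S_M\theta=f_\theta\in L^2(\bar\mu)$, and put $\mathcal L_M=\mathcal S_M\mathcal S_M^*$ and $\Sigma_M=\mathcal S_M^*\mathcal S_M$. We have
$$\mathbb E\|\mathcal L_M-\mathcal L\|_{\rm HS}^2\le1/M,\qquad\mathbb E\|\widehat\Sigma^0-\Sigma_M\|_{\rm HS}^2\le1/n.$$
Both differences therefore have norm $\lesssim\lambda^r$ with the required probability. Two applications of Proposition A.4 give
$$\theta^*=\mathcal S_M^*(\mathcal L_M+\lambda)^{r-1}\zeta_1=(\Sigma_M+\lambda)^{r-1/2}\theta_1=(\widehat\Sigma^0+\lambda)^{r-1/2}\theta_2,$$
where $\zeta_1$, $\theta_1=(\Sigma_M+\lambda)^{-1/2}\mathcal S_M^*\zeta_1$ and $\theta_2$ have bounded norms. For the unweighted estimator, $\widehat\Sigma=\widehat\Sigma^0$, and (2.2) bounds the second term of (A.2).

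Now consider (3.3). Proposition A.5, applied to $\hat m+\hat\mu$, gives $\widehat\Sigma^0\preceq C\widehat\Sigma_\lambda$. For every $\epsilon>0$ and $t\ge0$ we have $\lambda\le\epsilon t+C_\epsilon\lambda^{2r}(t+\lambda)^{1-2r}$. Apply this to $\widehat\Sigma^0$ with $\epsilon=1/(2C)$ to get $\widehat\Sigma_\lambda\preceq C'(\widehat\Sigma+\Pi)$. Moreover,
$$\hat\theta-\theta^*=(\widehat\Sigma+\Pi)^{-1}\Big(-\Pi\theta^*+\int(g-f_{\theta^*})\Phi\,d\hat m+\Xi\Big).$$
So (A.2) holds with its second term replaced by $\|\Pi^{1/2}\theta^*\|=\lambda^r\|\theta_2\|$.

*Lower bound in (a).* Let $h=h_n$. For each cell, equip $H^\beta(Q)$ with the norm
$$\|f\|_Q^2=Ch^{-D}\big(\|f\|_{L^2(Q)}^2+h^{2\beta}|f|_{H^\beta(Q)}^2\big).$$
By the Sobolev embedding, $C$ can be chosen so that $\sup_Q|f|\le\|f\|_Q$. An orthonormal basis $(\psi_{Ql})_l$ then satisfies $\sum_l\psi_{Ql}^2\le1$. On the set $\{J(u_i)\in Q\}$ put
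$$\varepsilon_i=\sigma\,\iota_{u_i}(Q)^{-1/2}\sum_l\xi_{iQl}\,\psi_{Ql}\circ J(u_i),$$
with independent standard normal $\xi_{iQl}$. Assumption 3.1 holds because $1/\iota_u$ is a profile.

The data are a function of the inputs and the noisy basis coefficients. Two targets that differ by $f$ therefore have Kullback–Leibler divergence at most
$$\frac n{2\sigma^2}\sum_Q\mathbb E\iota_u(Q)\,\|f\|_Q^2\lesssim nh^{-d_*}\big(\|f\|_2^2+h^{2\beta}\|f\|_{\mathcal H}^2\big).$$
Take $g_\tau=c\,h^{s+D/2}\sum_{j\le h^{-D}}\tau_je_j$. For small $c$ these functions lie in $\mathcal G(r,R)$. Changing one sign gives divergence $\lesssim c^2nh^{2s+D-d_*}\lesssim c^2$. Pinsker's inequality and Proposition A.3 give the lower bound of order $h^{2s}$.

*Lower bound in (b).* We have $\hat V\le h^{-D}$ and $\mathbb E\hat V\ge1$. The exceptional event in Theorem 3.7 thus contributes at most $1/(nh^D)\le\frac12\mathbb E\hat V$ to $\mathbb E\hat V$. The expected error is therefore $\gtrsim h^{2s}+h^{-(D-d_{\rm LS})}/n$. Minimizing over $h$ proves the claim. ∎

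**Proof of Theorem 4.1.** Let $\bar\Theta_t$ be the gradient descent iterates of the linearized model $\langle\nabla F_{\Theta_0},\Theta-\Theta_0\rangle$. Its prediction at time $T$ is the estimator (2.1) with $M/2$ features and $\phi_{1/T}(t)=\sum_{j<T}(1-t)^j$. All the rates in question are $\gtrsim1/n$. By Theorems 3.5 and 3.6 and Corollary 3.9, it suffices to prove $\|F_{\Theta_T}-\hat f\|_\infty\le n^{-1/2}$.

Put $Y=\frac1n\sum_i\int w_i|y_i|\,d\mu$. Cauchy–Schwarz, as in (A.3), gives $\mathbb E_\varepsilon Y\le\|g\|_\infty+\sigma\hat V^{1/2}$. On the events used above, $\hat V\lesssim n$. Hence $Y\lesssim\sqrt n$ with the required probability.

We have $\|\bar\Theta_t-\Theta_0\|\le tY$. Let $B=1+T(1+Y)$. The Hessian of $F_\Theta(z)$ is block diagonal over the neurons, so its norm on the ball $\|\Theta-\Theta_0\|\le B$ is $\lesssim B/\sqrt M$. On this ball, uniformly in $z$,
$$\|\nabla F_\Theta-\nabla F_{\Theta_0}\|\lesssim\frac{B^2}{\sqrt M},\qquad|F_\Theta-\langle\nabla F_{\Theta_0},\Theta-\Theta_0\rangle|\lesssim\frac{B^3}{\sqrt M}.$$
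Under the width condition, it follows that $|F_\Theta|\lesssim B$. The gradients of the true and linearized losses therefore differ by at most $C_1B^3/\sqrt M$.

The linearized update is nonexpansive, since $0\preceq\widehat\Sigma\preceq I$. By induction, $\|\Theta_t-\bar\Theta_t\|\le C_1tB^3/\sqrt M$ as long as this bound is at most one, which keeps $\Theta_t$ in the ball. Since $B\lesssim T\sqrt n$, the condition $M\ge CT^8n^4$ ensures this for all $t\le T$. For $C$ large, it also gives
$$\|F_{\Theta_T}-\hat f\|_\infty\le C_2TB^3/\sqrt M\le n^{-1/2}.\qquad∎$$

### A.2 Appendix II

The first result is a form of the sampling inequalities of Narcowich, Ward and Wendland (2005).

**Proposition A.2.** *Let $t>D/2$. For every scale $h$ and every $f\in H^t$,*
$$\sum_Q|Q|\sup_Qf^2\lesssim\sum_Q|Q|\inf_Qf^2+h^{2t}\|f\|_{H^t}^2 .$$
*In particular, if $m$ is flat and $m'$ is balanced at scale $h$, then*
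$$\|f\|_m^2+h^D\|f\|_\infty^2\lesssim\|f\|_{m'}^2+h^{2t}\|f\|_{H^t}^2.$$

*Proof.* Let $K$ be a large power of two, depending on $t$ and $D$. If $Kh>1$, the claim is the Sobolev embedding. Otherwise partition $\mathcal Z$ into cubes $B$ of side $Kh$.

By the Bramble–Hilbert lemma for real orders (Dupont and Scott, 1980), there is a polynomial $p$ of degree less than $t$ with
$$\Delta_B:=\sup_B|f-p|\lesssim h^{t-D/2}|f|_{H^t(B)}.$$
Equivalence of norms on polynomials gives $\sup_B|\nabla p|\le C\sup_B|p|/(Kh)$. For $K$ large, some cell $Q\subset B$ therefore satisfies $\inf_Q|p|\ge\frac12\sup_B|p|$. Thus
$$\sup_B|f|\le2\inf_Q|f|+3\Delta_B .$$
Square this, multiply by $|B|$, and sum over $B$, using $\sum_B|f|^2_{H^t(B)}\le|f|^2_{H^t}$. ∎

The next result is Assouad's lemma (see Tsybakov, 2009).

**Proposition A.3.** *Let $\psi_1,\dots,\psi_N$ be orthogonal in a Hilbert space, and let $g_\tau=\sum_j\tau_j\psi_j$ for $\tau\in\{\pm1\}^N$. Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Then for every estimator there is $\tau$ with*
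$$\mathbb P_\tau\Big(\|\hat g-g_\tau\|^2\ge\tfrac18\sum_j\|\psi_j\|^2\Big)\ge\tfrac18 .$$

*Proof.* Let $\hat\tau_j$ be the sign of $\langle\hat g,\psi_j\rangle$. The squared error is at least $X=\sum_j\|\psi_j\|^2\mathbf 1\{\hat\tau_j\ne\tau_j\}$. For uniform $\tau$, each sign is wrong with probability at least $1/4$. With $S=\sum_j\|\psi_j\|^2$ we thus have $X\le S$ and $\mathbb EX\ge S/4$. This implies $\mathbb P(X\ge S/8)\ge1/8$. ∎

**Proposition A.4.** *Let $r>1$, $\lambda\le1$, and $0\preceq A,B\preceq I$ with $\|A-B\|_{\rm HS}\lesssim\lambda^r$. Then $\|A_\lambda^{-a}B_\lambda^a\|\lesssim1$ for $0\le a\le r$.*

*Proof.* We follow the argument of Nguyen and Mücke (2025). The function $t^r$ is Lipschitz on $[0,2]$, and hence Lipschitz in Hilbert–Schmidt norm on self-adjoint operators with spectrum there. Therefore
$$\|A_\lambda^{-r}B_\lambda^r\|\le1+\lambda^{-r}\|B_\lambda^r-A_\lambda^r\|\lesssim1.$$
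The Cordes inequality, $\|X^tY^t\|\le\|XY\|^t$ for positive $X,Y$ and $t\in[0,1]$, gives the other exponents. ∎

### A.3 Appendix III

We use the following operator Bernstein inequality (Lin and Cevher, 2018, Lemma 26). Let $X_j$ be i.i.d. centred self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le B$ and $\mathbb EX_j^2\preceq\mathcal V$, where $\mathcal V$ is of trace class. Then with probability at least $1-\delta$,
$$\Big\|\frac1M\sum_{j=1}^MX_j\Big\|\le\frac{2B\ell}{3M}+\sqrt{\frac{2\|\mathcal V\|\ell}M},\qquad\ell=\log\frac{4\operatorname{tr}\mathcal V}{\|\mathcal V\|\delta}.\tag{A.7}$$
The comparison of regularized operators in the next proof follows Bach (2017) and Rudi and Rosasco (2017).

**Proposition A.5.** *Let $\hat m$ be balanced, and let $m\ge\hat m$ be flat at scale $h$. Suppose both are independent of the features. If $M\ge C\lambda^{-1}\log(2/(\lambda\delta))$, then the following hold with probability at least $1-\delta$, and surely if $M=\infty$.*

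*(i) $\|f_\theta\|_m\lesssim|\theta|_\lambda$ for all $\theta$.*

*(ii) For every $f\in\mathcal H$ there is $\theta$ with $\|\theta\|\le2\|f\|_{\mathcal H}$ and $\|f-f_\theta\|_m\le\sqrt\lambda\,\|f\|_{\mathcal H}$.*

*Proof.* For $M=\infty$, part (i) is Proposition A.2 and part (ii) is trivial.

For finite $M$, let $S$ and $S_M$ be the maps from $\mathcal H$ and from the parameter space into $L^2(m)$. Put $L=SS^*$ and $L_M=S_MS_M^*$. Then $L_M$ is an average of i.i.d. positive operators $Z_j$ with mean $L$ and trace at most $C_0$.

Set $X_j=L_\lambda^{-1/2}(Z_j-L)L_\lambda^{-1/2}$. We may take $B=C_0/\lambda$ and $\mathcal V=B(LL_\lambda^{-1}+e\otimes e)$, where $e$ is any unit vector. Then $B\le\|\mathcal V\|\le2B$ and $\operatorname{tr}\mathcal V/\|\mathcal V\|\le1+B$. By (A.7), the average of the $X_j$ has norm at most $1/2$. Consequently
$$L\preceq2L_M+\lambda,\qquad L_M\preceq2L+\lambda .$$

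By Douglas (1966), $XX^*\preceq YY^*$ implies $X=YU$ for a contraction $U$. Apply this with $X=S$ and $Y=(\sqrt2S_M,\sqrt\lambda I)$ to obtain (ii).

In the same way, for each $\theta$ there is $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le2\|\theta\|$ and $\|f-f_\theta\|_m\le\sqrt\lambda\|\theta\|$. Proposition A.2 and $\hat m\le m$ now give
$$\|f_\theta\|_m\lesssim\|f\|_{\hat m}+\sqrt\lambda\|\theta\|\lesssim\|f_\theta\|_{\hat m}+\sqrt\lambda\|\theta\|.$$
This proves (i). ∎

**Proposition A.6.** *Under Assumption 3.2, if $n\ge2$ and $nh^D\ge C\log n$, then $\hat\mu$ is balanced at scale $h$ with probability at least $1-1/n$. The balance constant depends only on the density bounds.*

*Proof.* The variables $\mu_{u_i}(Q)$ are independent, lie in $[0,1]$, and have mean $\bar\mu(Q)\simeq h^D$. Chernoff's inequality gives
$$\mathbb P\big(|\hat\mu(Q)-\bar\mu(Q)|>\bar\mu(Q)/2\big)\le2e^{-n\bar\mu(Q)/12}.$$
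A union bound over the $h^{-D}\le n$ cells completes the proof. ∎
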